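# Linear Model Sets for Data-driven Verification: a Square-Root Gain over Orthonormal Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian verification of a partly unknown linear system is simplified by embedding the system in a linearly parameterised model set. This work asks how accurate the embedding can be in the peak-to-peak norm. We consider discrete-time single-input single-output systems of fixed order $n\ge2$, with gain at most one and poles of modulus at most $e^{-1/T}$. Truncating an orthonormal expansion after $N$ terms leaves a worst-case error of at least $e^{-N/T}/2$, whatever the basis. We show that, for $T\to\infty$ and $T\le N\le T^{1+o(1)}$, the best error with $N$ linear parameters is $T^{-1/2+o(1)}e^{-N/T}$. Moreover, every accuracy $T^{-\alpha}$ with $0<\alpha<1/2$ is reached with $T^{1-\delta}$ parameters for some $\delta>0$, and requires $\Omega(T^{1/2+\alpha})$ of them. The construction reduces the number of parameters, but not the state dimension.

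## 1 Introduction

Formal guarantees on a physical system must often be drawn from incomplete knowledge of its dynamics. Haesaert, Van den Hof and Abate [1] measure the confidence in a temporal property by the posterior probability of the parameters that satisfy it. For linear time-invariant (LTI) models and a fragment of safety properties, they describe these parameters by polyhedra. A related approach covers signal temporal logic [2].

The polyhedral description requires the output to be linear in the parameters, which excludes unknown poles. The remedy in [1] is to expand the system in orthonormal basis functions and keep finitely many terms. The number of terms is then the dimension of the polyhedra and of the confidence integral. It is therefore natural to ask how small this number can be for a given accuracy.

Existing results support that remedy. Laguerre, Kautz and generalised orthonormal bases are optimal, in the sense of Kolmogorov widths, for suitable balls of analytic transfer functions [3,4]. Finite impulse responses play the same role in $\ell_1$ for classes defined by a decay envelope [5]. In quadratic norms, few fixed filters suffice for nonnegative real poles [6], and a width argument rules this out for complex poles [7]. These results concern convex classes or quadratic norms. Here the family is the non-convex set of systems of a given order, and safety calls for the peak-to-peak norm.

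This setting turns out to be related to matrix rigidity. Alman and Williams [8] showed that the rank of a Walsh–Hadamard matrix drops polynomially when few entries are altered. Malykhin [9] proved that the first $L$ Walsh functions lie within $L^{-\delta}$ of a subspace of dimension $L^{1-\delta}$ in $L_p$, $p<2$. For the trigonometric system he obtained approximations from small subspaces in measure and in $L_p$, $p<1$ [10]. Dvir and Liu [11] showed that Fourier matrices are not rigid. Their saving in rank is subpolynomial, and they bound the number of altered entries rather than their size. We know of no earlier polynomial saving for sinusoids in $L_1$.

In this contribution we obtain such a saving, with the optimal error exponent. It yields model sets that improve on orthonormal expansions by almost the square root of the slowest time constant, when that constant is large. A lower bound shows that, for systems of fixed order and polynomially small errors, no larger power of the time constant can be gained.

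## 2 General Framework and Problem Statement

Consider a real single-input single-output system $\mathbf S$, started at rest and driven by inputs $u(t)\in[-1,1]$. A realisation $(A,B,C,0)$ has impulse response $g(t)=CA^tB$, $t\ge0$, and output
$$y(t)=\sum_{s<t}g(s)u(t-1-s).$$
Over all inputs and times, the supremum of the difference between the outputs of two systems is $\|g-g'\|_1=\sum_t|g(t)-g'(t)|$.

Let $n\ge2$, $T\ge1$ and $\rho=e^{-1/T}$. The prior knowledge on $\mathbf S$ is that $g$ belongs to
$$\mathcal F_{n,T}=\{g:\ \text{order at most }n,\ \text{poles of modulus at most }\rho,\ \|g\|_1\le1\}.$$

**Definition 1 (Embedding Error).** A linear model set with $N$ parameters consists of models $\mathbf M(\theta)$, $\theta\in\mathbb R^N$, with impulse responses $g_\theta=\sum_j\theta_jv_j$, where $v_j\in\ell_1$. With $V=\operatorname{span}(v_1,\dots,v_N)$, its error is
$$\epsilon(V)=\sup_{g\in\mathcal F_{n,T}}\ \min_{v\in V}\|g-v\|_1 .$$
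Denote by $d_N$ the infimum of $\epsilon(V)$ over all such model sets.

**Problem 1.** *Determine $d_N$ for large $T$, and compare it with the error of orthonormal expansions.*

### 2.1 From Embedding Error to Bayesian Confidence

Let $\psi$ belong to the fragment of [1], generated from atomic propositions $A_py\le b_p$ by $\wedge$, $\bigcirc$ and $\Box$. Let $\psi^\pm$ be the same formula with thresholds $b_p\pm|A_p|\epsilon$. Write $\Theta_\psi=\{\theta:\mathbf M(\theta)\vDash\psi\}$ for the feasible set.

**Proposition 1.** *Let $g\mapsto\theta(g)$ be measurable, with $\|g-g_{\theta(g)}\|_1\le\epsilon$ on $\mathcal F_{n,T}$. For every prior on $\mathcal F_{n,T}$ and every data set $Z$,*
$$\mathbf P(\theta(g)\in\Theta_{\psi^-}\mid Z)\le\mathbf P(\mathbf S\vDash\psi\mid Z)\le\mathbf P(\theta(g)\in\Theta_{\psi^+}\mid Z).$$

**Proof.** Under a common input, the two outputs differ by at most $\epsilon$. By induction on the formula, $\mathbf M(\theta(g))\vDash\psi^-$ implies $\mathbf S\vDash\psi$, which implies $\mathbf M(\theta(g))\vDash\psi^+$. $\Box$

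The embedding error is thus the margin paid on the thresholds.

## 3 Linear Embeddings of LTI Systems

All lower bounds below use only the resonances
$$g(t)=(1-\rho)\rho^t\cos(\omega t+\xi),\tag{1}$$
which belong to $\mathcal F_{2,T}$. Put $k_\omega(t)=(1-\rho)\rho^te^{i\omega t}$. Its real and imaginary parts have the form (1), so $k_\omega$ lies within $2\epsilon(V)$ of the complex span of $V$. Averages over $\omega$ are uniform on $[0,2\pi]$.

### 3.1 Model Set Selection by Orthonormal Expansions

We need three estimates on systems of bounded order. They are derived in the Appendix.

**Lemma 2.** *Let $g\in\mathcal F_{n,T}$ and $G(z)=\sum_tg(t)z^t$. There is a constant $c_n$, depending only on $n$, such that for integers $t\ge1$ and $k\ge0$*
$$\frac1{2\pi}\int_0^{2\pi}|G'(e^{i\omega})|\,d\omega\le n,\tag{2}$$
$$|g(t)|\le\frac{en}{t}\,\big(3(1+t/T)\big)^ne^{-t/T},\tag{3}$$
$$\sum_{t\ge k}|g(t)|\le c_n(1+k/T)^{n-1}e^{-k/T}.\tag{4}$$

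By (4), keeping the first $N$ samples leaves an error of roughly $e^{-N/T}$. The embedding of [1] has two features: it truncates an orthonormal expansion, and it has one parameter per state. Either feature alone prevents a substantial improvement.

**Theorem 3.** *Let $V$ be a linear model set with $N$ parameters.*

*(a) If $\Pi$ is the $\ell_2$-orthogonal projection onto $V$, then $\sup_{g\in\mathcal F_{n,T}}\|g-\Pi g\|_1\ge\frac12e^{-N/T}$.*

*(b) If $V\subseteq\{(CA^tB)_{t\ge0}:C\in\mathbb R^{1\times N}\}$ for a stable pair $(A,B)$ of order $N$, then $\epsilon(V)\ge\frac14e^{-N/T}$.*

**Proof. 1.** The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at most $N$. Hence, for $0<r<1$,
$$\sum_tr^t(1-\Pi_{tt})\ge\frac{r^N}{1-r}.\tag{5}$$
Now
$$\|k_\omega-\Pi k_\omega\|_1\ge\operatorname{Re}\sum_t(k_\omega-\Pi k_\omega)(t)e^{-i\omega t}.$$
The average of the right side is $(1-\rho)\sum_t\rho^t(1-\Pi_{tt})\ge\rho^N$. Taking real and imaginary parts proves (a).

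**2.** We use a Blaschke product, as in the classical theory [3,4]. Let $a_1,\dots,a_N$ be the eigenvalues of $A$, and put $\beta(z)=\prod_j(z-a_j)/(1-\bar a_jz)$. By Jensen's formula, the average of $\ln|\beta(\rho e^{i\omega})|$ is
$$\sum_j\ln\max(\rho,|a_j|)\ge N\ln\rho .$$
Choose $a=\rho e^{i\omega}$ with $|\beta(a)|\ge\rho^N$, and set
$$\Phi(z)=\beta(z)\frac{1-\rho^2}{(1-\bar az)^2}=\sum_t\varphi(t)z^t .$$
The mean of $|\Phi|$ on the unit circle is one, so $|\varphi(t)|\le1$. By the Cayley–Hamilton theorem, $\sum_t\varphi(t)CA^tB=C\Phi(A)B=0$. Therefore
$$2\epsilon(V)\ge\Big|\sum_t\varphi(t)k_\omega(t)\Big|=\frac{|\beta(a)|}{1+\rho}\ge\frac{\rho^N}2.\qquad\Box$$

### 3.2 Lower Bounds for Arbitrary Linear Model Sets

**Theorem 4.** *For every $N\ge1$,*
$$d_N\ge\tfrac14T^{-1/2}e^{-N/T}.\tag{6}$$
*If moreover $N\le T/4$, then*
$$d_N\ge\frac1{44\,(1+N/\sqrt T)}.\tag{7}$$

**Proof.** Fix $V$ and write $\epsilon=\epsilon(V)$.

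**1.** The $\ell_1$ norm dominates the $\ell_2$ norm, so $2\epsilon\ge\|k_\omega-\Pi k_\omega\|_2$ for all $\omega$. Averaging the square and using (5) gives
$$4\epsilon^2\ge(1-\rho)^2\sum_t\rho^{2t}(1-\Pi_{tt})\ge\rho^{2N}\frac{1-\rho}{1+\rho}\ge\frac{\rho^{2N}}{4T}.$$
This proves (6).

**2.** Let $L=\lceil T\rceil$ and $e_\omega=(e^{i\omega t})_{0\le t<L}$. For $t<L$ we have $(1-\rho)\rho^t\ge1/(2eL)$. Restrict the complex span of $V$ to these times, and divide by $(1-\rho)\rho^t$. This gives a subspace $W\subset\mathbb C^L$ within $\ell_1$ distance $11\epsilon L$ of every $e_\omega$. Enlarge it, if necessary, to dimension $N$.

We reweight time by a variant of Lewis's change of density [12]. Let $x_t$ be the rows of an $L\times N$ matrix whose columns span $W$. Minimise
$$\ln\det\Big(\sum_t\lambda_tx_t^*x_t\Big)+\frac NL\sum_t\frac1{\lambda_t}$$
over $\lambda\in(0,1]^L$. A minimiser exists, because the expression tends to infinity as $\min_t\lambda_t\to0$.

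Let $w_1,\dots,w_N$ be a basis of $W$ that is orthonormal for $\langle f,f'\rangle_\lambda=\sum_t\lambda_tf(t)\overline{f'(t)}$. The derivative of the first term with respect to $\lambda_t$ is $\kappa_t=\sum_j|w_j(t)|^2$. Optimality gives
$$\lambda_t^2\kappa_t\le N/L,\quad\text{with equality if }\lambda_t<1.\tag{8}$$
Since $\sum_t\lambda_t\kappa_t=N$, it follows that $\sum_{\lambda_t<1}1/\lambda_t\le L$. Thus $\sum_t1/\lambda_t\le2L$, and the Cauchy–Schwarz inequality gives $\sum_t\lambda_t\ge L/2$.

**3.** Let $p_\omega$ be the projection of $e_\omega$ onto $W$ in this inner product. The average of $\|p_\omega\|_\lambda^2$ is $\sum_t\lambda_t^2\kappa_t\le N$. Fix $\omega$ with $\|p_\omega\|^2_\lambda\le N$. By (8),
$$\lambda_t|p_\omega(t)|\le\lambda_t\sqrt{\kappa_t}\,\|p_\omega\|_\lambda\le N/\sqrt L .$$
Take $w\in W$ with $\|e_\omega-w\|_1\le11\epsilon L$. Then
$$\frac L4\le\sum_t\lambda_t-N\le\|e_\omega-p_\omega\|_\lambda^2=\langle e_\omega-w,\,e_\omega-p_\omega\rangle_\lambda\le11\epsilon L\Big(1+\frac N{\sqrt L}\Big).$$
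This proves (7). $\Box$

The step from $\ell_1$ to $\ell_2$ behind (6) looks wasteful. It is nearly tight only if, for typical frequencies, the residual is concentrated on very few time instants. We show next that this can be arranged.

### 3.3 Approximating All Sinusoids from a Small Subspace

As above, let $e_\omega=(e^{i\omega t})_{0\le t<L}$, so that $\|e_\omega\|_1=L$.

**Theorem 5.** *For every $\eta>0$ there are $\delta_0\in(0,1)$ and $c>0$ with the following property. For every $L\ge1$ there is a matrix $R\in\mathbb C^{L\times L}$ such that*
$$\operatorname{rank}R\le cL^{1-\delta_0},\qquad\|e_\omega-Re_\omega\|_1\le cL^{1/2+\eta}\quad\text{for all }\omega\in\mathbb R .$$

The exponent $1/2$ cannot be lowered, since the average of $\|e_\omega-Re_\omega\|_2^2$ is at least $L-\operatorname{rank}R$.

Parts 1 and 2 of the proof follow the non-rigidity arguments for Kronecker powers in [8,13], keeping track of the size of the entries. Part 3 transfers the result to a single time axis. It uses the Chinese remainder theorem together with resampling, a combination employed by Harvey and van der Hoeven for integer multiplication [14]. Here the two steps are alternated, so that all factors have one fixed size. This is what makes the saving polynomial.

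**Proof.** Write $\|X\|$ for the largest absolute row sum of a matrix $X$. This norm is submultiplicative. Let $h$ be the binary entropy function. Take $\gamma\in(0,1/4]$, to be fixed in part 4, and choose $Q=2^\nu$ with $Q^\gamma\ge2/\gamma$. In particular $Q\ge8/\gamma^2$. Put
$$\sigma=\gamma+2h(2\gamma),\qquad\delta_0=\gamma^2/\ln Q .$$

**1. Walsh–Hadamard matrices.** Let $H=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, and index $H^{\otimes m}$ by subsets of $\{1,\dots,m\}$. Then
$$H^{\otimes m}(x,y)=(-1)^{|x\cap y|}=\sum_{z\subseteq x\cap y}(-2)^{|z|}.\tag{9}$$
Call a set *small* if its size is below $(\frac12-\gamma)m$, and *large* if its size exceeds $(\frac12+\gamma)m$. By Hoeffding's inequality, there are at most $2^me^{-2\gamma^2m}$ sets of each kind.

Obtain $E$ from (9) by dropping the terms with $z$ small, and then setting to zero the rows and columns indexed by large sets. Each dropped term, row or column has rank at most one. Hence
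$$\operatorname{rank}(H^{\otimes m}-E)\le3\cdot2^me^{-2\gamma^2m}.$$

In every remaining term, $x\setminus z$ and $y\setminus z$ have at most $2\gamma m$ elements. For a given $x$, this leaves at most $2^{2h(2\gamma)m}$ pairs $(z,y)$. Each term has modulus at most $2^{(1/2+\gamma)m}$. Therefore $\|E\|\le2^{(1/2+\sigma)m}$.

**2. Powers of a Fourier matrix.** Let $F=(e^{2\pi ixy/Q})_{x,y\in\mathbb Z_Q}$. The radix-two fast Fourier transform is a factorisation
$$F=D_\nu(H\otimes I_{Q/2})D_{\nu-1}\cdots D_1(H\otimes I_{Q/2})D_0 ,$$
where each $D_j$ is a permutation matrix times a diagonal matrix with entries of modulus one. Consequently, $F^{\otimes m}$ is a product of $\nu$ copies of $H^{\otimes m}\otimes I_{(Q/2)^m}$, interleaved with matrices of norm one.

Replace these copies, one at a time, by $E\otimes I_{(Q/2)^m}$. Each replacement changes the product by a matrix of rank at most $3Q^me^{-2\gamma^2m}$. We obtain
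$$F^{\otimes m}=X+Y,\qquad\operatorname{rank}X\le3\nu\,Q^{(1-2\delta_0)m},\qquad\|Y\|\le Q^{(1/2+\sigma)m}.\tag{10}$$

**3. Folding the time axis.** Put $L_0=1$, and let $L_{m+1}$ be the largest odd integer not exceeding $(1-\gamma^2/4)QL_m$. Since $Q\ge8/\gamma^2$,
$$L_{m+1}\ge(1-\gamma^2/2)QL_m\ge e^{-\gamma^2}QL_m ,$$
and so
$$L_m\ge Q^{(1-\delta_0)m}.\tag{11}$$
Define maps $\iota_m:\{0,\dots,L_m-1\}\to\mathbb Z_Q^m$, starting from the trivial map $\iota_0$, by
$$\iota_{m+1}(t)=\big(t\bmod Q,\ \iota_m(t\bmod L_m)\big).$$
The integers $Q$ and $L_m$ are coprime, and $L_{m+1}\le QL_m$. By the Chinese remainder theorem and induction, every $\iota_m$ is injective.

We claim that for every real $\omega$ there are coefficients $a_x$ such that
$$e^{i\omega t}=\sum_{x\in\mathbb Z_Q^m}a_xF^{\otimes m}(x,\iota_m(t))\quad(0\le t<L_m),\qquad\sum_x|a_x|\le(2/\gamma)^m.\tag{12}$$
This is clear for $m=0$. Assume it for $m$, and put $q=QL_m$ and $\ell=q-L_{m+1}\ge\gamma^2q/4$. Define two functions on $\mathbb Z_q$ by
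$$f(t)=e^{i\omega t}\quad(0\le t<q),\qquad v(-s)=\ell^{-1}e^{-i\omega s}\quad(0\le s<\ell),$$
with $v=0$ elsewhere. For $0\le t<L_{m+1}$ and $0\le s<\ell$ we have $t+s<q$. At these times the cyclic convolution therefore satisfies
$$(f*v)(t)=\sum_{s=0}^{\ell-1}v(-s)f(t+s)=e^{i\omega t}.$$
Expand $(f*v)(t)=\sum_{j\in\mathbb Z_q}b_je^{2\pi ijt/q}$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_j|b_j|\le\|f\|_2\|v\|_2=\sqrt{q/\ell}\le2/\gamma .$$
By coprimality, for each $j$ there are integers $j'$ and $j''$ with
$$e^{2\pi ijt/q}=e^{2\pi ij'(t\bmod Q)/Q}\;e^{2\pi ij''(t\bmod L_m)/L_m}.$$
The first factor is an entry of $F$. To the second we apply the induction hypothesis, at frequency $2\pi j''/L_m$ and time $t\bmod L_m$. This proves (12) for $m+1$.

**4. Conclusion.** Given $L$, take the least $m\ge1$ with $L_m\ge L$. Then $L_m\le QL$, and (11) gives $Q^m\le(QL)^{1/(1-\delta_0)}$.

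Let $W\subseteq\mathbb C^L$ be spanned by the vectors $(X(x,\iota_m(t)))_{t<L}$, $x\in\mathbb Z_Q^m$. Since $1-2\delta_0\le(1-\delta_0)^2$,
$$\dim W\le3\nu\,(QL)^{1-\delta_0}.$$
Insert (10) into (12). As $\iota_m$ is injective, the $\ell_1$ distance from any $e_\omega$ to $W$ is at most
$$(2/\gamma)^m\|Y\|\le Q^{(1/2+\sigma+\gamma)m}\le(QL)^{(1/2+\sigma+\gamma)/(1-\delta_0)}.$$
The last exponent tends to $1/2$ as $\gamma\to0$. Fix $\gamma$ so that it is at most $(1+\eta)/2$.

Finally, define $R$ on the basis $e_{2\pi j/L}$, $0\le j<L$, by sending each vector to an $\ell_1$-nearest point of $W$. The $j$-th coefficient of a general $e_\omega$ in this basis has modulus at most $\min\{1,\pi/(L\Delta_j)\}$, where $\Delta_j$ is the distance from $\omega$ to $2\pi j/L$ modulo $2\pi$. These moduli sum to $O(\ln 2L)$, which is absorbed by the remaining factor $L^{\eta/2}$. $\Box$

**Remark.** The result carries over to the trigonometric system $e^{ijx}$, $0\le j<L$, in $L_p(0,2\pi)$ for $1\le p<2$. Write $x=2\pi(t+s)/L$ with $s\in[0,1)$, so that $e^{ijx}=e_\omega(t)e^{i\omega s}$ for $\omega=2\pi j/L$. Replace the first factor by $(Re_\omega)(t)$. Replace the second by its Taylor polynomial in $s$ of degree $O(\ln L)$, accurate to $1/L$. Since $\|\cdot\|_p\le\|\cdot\|_1$ on sequences, this gives error $O(L^{1/2-1/p+\eta})$ from a subspace of dimension $O(L^{1-\delta_0}\ln L)$.

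### 3.4 Model Sets that Nearly Attain the Lower Bound

We now pass from sinusoids to the whole family, including repeated and clustered poles.

**Theorem 6.** *For every $\eta\in(0,1)$ there are $\delta>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $2\le n\le T^\delta$.*

*(a) There is a real linear map $J$ of rank at most $T^{1-\delta}$, independent of $n$, such that*
$$\|g-Jg\|_1\le T^{-1/2+\eta}\|g\|_1\qquad\text{for all }g\in\mathcal F_{n,T}.$$

*(b) For every $N\ge T^{1-\delta}$,*
$$d_N\le e\,c_n\,T^{-1/2+\eta}(1+N/T)^{n-1}e^{-N/T}.$$

**Proof. 1.** Apply Theorem 5 with $\eta/2$ in place of $\eta$, and set
$$\delta=\min\{\delta_0/4,\ \eta/10\},\qquad L=\lceil T^{1+2\delta}\rceil,\qquad k_0=\lceil T^{1-\delta}/2\rceil .$$
With $\tilde g=(tg(t))_{0\le t<L}$, define
$$(Jg)(t)=\begin{cases}g(t),&t<k_0,\\ t^{-1}\operatorname{Re}(R\tilde g)(t),&k_0\le t<L,\\0,&t\ge L.\end{cases}$$
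The rank of $J$ is at most $k_0+2cL^{1-\delta_0}=k_0+O(T^{1-2\delta})$. This is at most $T^{1-\delta}$ for large $T$.

**2.** By homogeneity, assume $\|g\|_1=1$. We have
$$tg(t)=\frac1{2\pi}\int_0^{2\pi}e^{-i\omega}G'(e^{-i\omega})\,e^{i\omega t}\,d\omega .$$
By (2), $\tilde g$ is thus a mixture of the vectors $e_\omega$ with total weight at most $n$. Hence $\|\tilde g-R\tilde g\|_1\le ncL^{(1+\eta)/2}$, and the error on $k_0\le t<L$ is at most
$$ncL^{(1+\eta)/2}/k_0=O\big(T^{-1/2+\eta/2+4\delta}\big)=O\big(T^{-1/2+0.9\eta}\big).$$
For $t\ge L$ we have $t/T\ge T^{2\delta}\ge n^2$, so (3) gives $|g(t)|\le e^{-t/(2T)}$ once $T$ is large. These times contribute at most $4Te^{-T^{2\delta}/2}$. All implied constants depend only on $\eta$, and (a) follows.

**3.** Put $k=N-\lfloor T^{1-\delta}\rfloor$, so that $\max(0,N-T)\le k\le N$. Keep the first $k$ samples of $g$. Apply $J$ to the shifted response $g(k+t)=(CA^k)A^tB$, which again lies in $\mathcal F_{n,T}$. This uses at most $N$ parameters, and the error is at most $T^{-1/2+\eta}\sum_{t\ge k}|g(t)|$. Now (4) gives (b). $\Box$

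For fixed $n$ and $T\le N\le T^{1+o(1)}$, Theorems 4 and 6 answer Problem 1:
$$d_N=T^{-1/2+o(1)}e^{-N/T}.$$

The constructed models have finite impulse responses. They can be written as $(A,B,C(\theta),0)$, with $A$ a shift register and $C(\theta)$ linear in $\theta$. Their reachable sets stabilise after finitely many steps, so the feasible sets of [1] are polyhedra in $\mathbb R^N$, also for unbounded-time properties.

### 3.5 Case Study: a Resonance of Unknown Frequency

Consider the resonances (1), with known damping and unknown frequency and phase. We count the linear parameters needed for an embedding error of at most $T^{-\alpha}$. Call an embedding *classical* if it is of either type in Theorem 3.

**Corollary 7.** *Fix $\alpha>0$ with $\alpha\ne1/2$, and let $T\to\infty$. For the family (1), and also for $\mathcal F_{n,T}$ with $n\ge2$ fixed, the least number of parameters is as follows, where $\delta>0$ depends only on $\alpha$.*

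| Accuracy $T^{-\alpha}$ | Classical embeddings | All linear model sets |
|---|---|---|
| $0<\alpha<\frac12$ | $(\alpha+o(1))\,T\ln T$ | between $T^{1/2+\alpha}/50$ and $T^{1-\delta}$ |
| $\alpha>\frac12$ | $(\alpha+o(1))\,T\ln T$ | $(\alpha-\frac12+o(1))\,T\ln T$ |

**Proof.** The lower bounds of Theorems 3 and 4 were proved on (1), and the upper bounds hold on $\mathcal F_{n,T}$. Both therefore apply to both families.

For classical embeddings, Theorem 3 gives $N\ge T(\alpha\ln T-\ln4)$. Keeping the first $N$ samples is an embedding of both types, and by (4) it matches this bound to first order.

For $\alpha>1/2$, inequality (6) gives the lower bound. Theorem 6(b), with $N=\lceil(\alpha-\frac12+2\eta)T\ln T\rceil$ and $\eta$ arbitrarily small, gives the upper bound.

For $\alpha<1/2$, apply Theorem 6(a) with $\eta=\frac12-\alpha$. Conversely, (7) shows that either $N>T/4$ or $N\ge T^{1/2+\alpha}/44-\sqrt T$. $\Box$

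The exponent $\alpha=1/2$ is thus the exact threshold for a polynomial saving in parameters.

### 3.6 Discussion on the Scope of the Results

The gain concerns the dimension of the parameter space. By Theorem 3(b), the state dimension cannot be reduced in the same way. By Theorem 3(a), the parameters cannot be the least-squares coefficients of the impulse response. To use Proposition 1, the posterior must therefore be computed on the original family and then mapped by $J$. We make no claim that fewer measurements are needed.

The lower bounds concern embeddings that reproduce the output under every admissible input. A surrogate tailored to one formula is not subject to them.

The construction is asymptotic, with a very small $\delta$ and a very large $T_0$, and is not proposed as a numerical method. For $\alpha<1/2$, the exact exponent of the number of parameters remains open: we have only placed it in $[\frac12+\alpha,1)$.

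## Appendix: Derivation of the Bounds in Lemma 2

**1. Variation of the frequency response.** We use the following inequality [15], also associated with Dolzhenko. If $f$ is a quotient of polynomials of degree at most $n$, with no pole on the unit circle, then
$$\frac1{2\pi}\int_0^{2\pi}|f'(e^{i\omega})|\,d\omega\le n\max_{|z|=1}|f(z)|.\tag{13}$$
Write $G(z)=p(z)/\prod_{j=1}^n(1-a_jz)$, with $\deg p<n$ and $|a_j|\le\rho$. On the unit circle $|G|\le\|g\|_1\le1$, so (13) gives (2).

**2. Pointwise decay.** The function $p(z)/\prod_j(z-\bar a_j)$ is analytic on $|z|\ge1$, including at infinity. On the unit circle it has the same modulus as $G$. The maximum principle gives, for $|z|=r\in(1,1/\rho)$,
$$|G(z)|\le\prod_j\Big|\frac{z-\bar a_j}{1-a_jz}\Big|\le\Big(\frac{r-\rho}{1-\rho r}\Big)^n .$$
Apply (13) to $f(z)=G(rz)$. The $t$-th Taylor coefficient of $zf'(z)$ is $tg(t)r^t$, so
$$t|g(t)|r^t\le n\Big(\frac{r-\rho}{1-\rho r}\Big)^n .$$
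Choose $r=e^{1/T-s}$ with $s=1/(T+t)$. Then $r^{-t}\le e^{1-t/T}$ and, since $T\ge1$,
$$\frac{r-\rho}{1-\rho r}=\frac{\sinh(1/T-s/2)}{\sinh(s/2)}\le\frac3{Ts}=3(1+t/T).$$
This proves (3).

**3. Tails.** For $k<T$, inequality (4) holds with any $c_n\ge e$. For $t\ge k\ge T$, use $1/t\le2/(T+t)$ in (3). Write $t=k+j$ and note that $1+t/T\le(1+k/T)(1+j/T)$. Then
$$\sum_{t\ge k}|g(t)|\le2en\,3^n(1+k/T)^{n-1}e^{-k/T}\cdot\frac1T\sum_{j\ge0}(1+j/T)^{n-1}e^{-j/T}.$$
For $T\ge1$ the last factor is bounded in terms of $n$ alone, which proves (4). $\Box$
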